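\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\floatname{algorithm}{Protocol}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\DeclarePairedDelimiter\ket{\lvert}{\rangle}
\DeclarePairedDelimiter\bra{\langle}{\rvert}
\newcommand{\ketbra}[2]{\ket{#1}\!\bra{#2}}
\newcommand{\E}{\mathop{\mathbf{E}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bU}{\mathbb{U}}
\newcommand{\rep}{\mathtt{q}}
\allowdisplaybreaks

\title{Inverse-free simulation of many quantum experiments\\ at square-root cost}
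\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a general method for reaching Heisenberg scaling without inverse queries. Let $U$ be an unknown $d$-dimensional unitary. Consider a protocol that runs $m$ experiments, each starting from a fresh register and making $T$ queries to $U$ or $U^\dag$. The experiments may be chosen using classical feedback, and their outputs may be processed jointly. We show that the output of any such protocol can be reproduced, to any constant trace distance, with $O(dT\sqrt{m\log d}+d^2T\log d)$ \emph{forward} queries. If the experiments are fixed in advance, use no inverses and have $T\leq 2^d$, then $O(dT\sqrt m)$ queries in $T$ parallel rounds suffice. We prove a worst-case lower bound $\Omega(dT\sqrt m)$ for $m$ above a constant multiple of $d^2$.

For preparing $m$ copies of one column of $U$ with constant error, we also find the leading constant. As $d\to\infty$ and $m/d\to\infty$, the forward query complexity is $(1+o(1))\,m$ for $m\leq d^2$, and $(1+o(1))(2d\sqrt m-d^2)$ for $m\geq d^2$. The $O(d^{3/2}/\varepsilon)$ bound for state estimation of Chen (2025) and the parallel $O(d^2/\varepsilon)$ bound for unitary estimation of He, Li, and Yang (2026) both follow by applying our simulation to standard tomography.
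\end{abstract}

\section{Introduction}

Suppose that a task can be solved by running $m$ experiments on an unknown $d$-dimensional unitary $U$. How many queries does it take to obtain the results of all these experiments? When the experiments are identical and only their mean is wanted, amplitude estimation~\cite{BHMT02} replaces $m$ repetitions by $O(\sqrt m)$. This is the usual route from the classical scaling $1/\varepsilon^2$ to the Heisenberg scaling $1/\varepsilon$. It uses $U^\dag$, and Tang and Wright~\cite{TW25} proved that in large dimension no such speedup is possible without it.

Nevertheless, several tasks admit Heisenberg scaling with forward queries alone. Haah, Kothari, O'Donnell, and Tang~\cite{HKOT23} improved unitary estimation from $O(d^2/\varepsilon^2)$ to $O(d^2/\varepsilon)$ queries, and He, Li, and Yang~\cite{HLY26} obtained the same bound with parallel queries. Chen~\cite{Che25} improved the estimation of one column of $U$ from $O(d/\varepsilon^2)$ to $O(\min\{d^{3/2}/\varepsilon,d/\varepsilon^2\})$. Each of these algorithms was designed for its own task, and Chen asked for a general account of when inverse access gives an advantage.

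In both examples, a protocol with $m$ one-query experiments has been replaced by one with $O(d\sqrt m)$ queries. We show that this rate is available for every task. Up to logarithmic factors, and for $m\geq d^2$, it remains available when the experiments are deep, are chosen adaptively, and themselves use $U^\dag$.

\subsection{Our results}

Let $\cH\cong\mathbb C^d$, $d\geq2$, have orthonormal basis $\ket1,\ldots,\ket d$. Queries are uncontrolled, operations that do not depend on $U$ are free, and all registers are finite-dimensional.

\begin{definition}[Experiments and protocols]\label{def:protocol}
A \emph{$T$-query experiment} prepares a state
\begin{equation}\label{eq:experiment}
\ket{\phi(U)}=A_T(U^{s_T}\otimes I)\cdots A_1(U^{s_1}\otimes I)\ket{\phi_0}
\end{equation}
on $\cH$ and an ancilla, where the state $\ket{\phi_0}$, the unitaries $A_t$ and the signs $s_t\in\{+1,-1\}$ are known.

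An \emph{$(m,T)$-protocol} keeps a classical record and a quantum memory, and repeats the following $m$ times. It runs a $T$-query experiment, specified by the current record, on a fresh register and adds this register to the memory. It then applies a known channel to the record and the memory, leaving the record classical. The output is the final state.

The protocol is \emph{non-adaptive} if its $m$ experiments are fixed in advance, and \emph{forward} if all signs are $+1$.
\end{definition}

Measurements inside an experiment can be deferred, and shorter experiments can be padded with dummy queries. The outputs may be stored and measured collectively. The essential restriction is that earlier experiments influence later ones only through classical information.

\begin{problem}[Simulation]
Given the description of an $(m,T)$-protocol and query access to $U$, produce a state within trace distance $\delta$ of the output of the protocol. We call $\delta$ the error.
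\end{problem}

Running the protocol takes $mT$ queries, some of which may be inverse queries. Estimating $U$ to precision about $1/(T\sqrt m)$ and running the protocol on the estimate takes $O(d^2T\sqrt m)$ forward queries. Our main theorem improves the latter bound by a factor of almost $d$ when $m\geq d^2$.

\begin{theorem}\label{thm:adaptive}
Fix a constant $\delta\in(0,1)$. Every $(m,T)$-protocol can be simulated with error $\delta$ using
\[
O\bigl(dT\sqrt{m\log d}+d^2T\log d\bigr)
\]
forward queries. More generally, let $K\geq2$, and suppose $U$ is promised to lie in a class whose members can be estimated to any operator-norm distance $\eta\in(0,1)$, up to a phase and with probability $1-\delta/2$, using $K/\eta$ forward queries. Then $O(T\sqrt{Km\log K}+KT\log K)$ forward queries suffice.
\end{theorem}

Thus, once $m\geq d^2\log d$, the inverse queries of a protocol can be removed with at most a constant-factor increase in the number of queries. Beyond this point the cost grows only as $\sqrt m$. In comparison, implementing a single inverse query takes $\Theta(d^2)$ forward queries~\cite{CML24,CYZ25}.

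For non-adaptive forward protocols, a different construction avoids the $\log d$ factors and preserves the query depth.

\begin{theorem}\label{thm:parallel}
Let $\delta\in(0,1)$ and $\Lambda=d+\log_2(T/\delta)$. Every non-adaptive forward $(m,T)$-protocol can be simulated with error $\delta$ using $T$ rounds of at most $22\sqrt{md\Lambda}$ parallel forward queries each. In particular, the total is $O(dT\sqrt m)$ when $T/\delta\leq 2^{O(d)}$.
\end{theorem}

The rate $dT\sqrt m$ cannot be improved, even by a simulator with inverse access.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ such that, for all $d\geq 2$, $T\geq1$ and $m\geq Cd^2$, some non-adaptive forward $(m,T)$-protocol requires $\Omega(dT\sqrt m)$ queries to $U$ and $U^\dag$ to be simulated with error $1/10$.
\end{theorem}

The simplest protocol prepares $m$ copies of $U\ket d$. For it we locate the point at which savings begin and determine the leading constant. Define
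\begin{equation}\label{eq:nstar}
n_*\coloneqq\begin{cases}m,& m\leq (d-1)^2,\\ 2(d-1)\sqrt m-(d-1)^2,& m\geq(d-1)^2.\end{cases}
\end{equation}

\begin{theorem}\label{thm:threshold}
Let $\gamma\in(0,1)$ and $\ket{\psi_U}=U\ket d$.
\begin{enumerate}
\item[(a)] With at most $(1+\gamma)n_*$ parallel forward queries, one can prepare $\ket{\psi_U}^{\otimes m}$ to trace distance $2e^{-\gamma^2(d-1)/600}$ for every $U$.
\item[(b)] If $\rho_U$ is the output of any algorithm, sequential or parallel, that makes at most $(1-\gamma)n_*$ forward queries, then for Haar-random $U$,
\[
\E_U\bigl[\bra{\psi_U}^{\otimes m}\rho_U\ket{\psi_U}^{\otimes m}\bigr]\leq \frac{96}{\gamma^{3}}\max\Bigl\{\frac1d,\frac dm\Bigr\}.
\]
\end{enumerate}
\end{theorem}

Applying the simulations to standard procedures gives the following bounds. All algorithms below succeed with probability at least $2/3$.

\begin{corollary}\label{cor:parallel}
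One round of parallel forward queries suffices to estimate
\begin{enumerate}
\item[(a)] the state $r^{-1/2}\sum_{i=1}^rU\ket i\otimes\ket i$, which describes $r\leq d$ columns of $U$, to trace distance $\varepsilon$ with $O(\min\{d^{3/2}\sqrt r/\varepsilon,\,dr/\varepsilon^2\})$ queries;
\item[(b)] the unitary $U$ to diamond distance $\varepsilon$ with $O(d^2/\varepsilon)$ queries;
\item[(c)] the amplitude $\|\Pi U\ket d\|$, for a known projector $\Pi$, to error $\varepsilon$ with $O(\min\{d/\varepsilon,1/\varepsilon^2\})$ queries.
\end{enumerate}
\end{corollary}
\begin{proof}
These tasks are solved with probability $0.9$ by measuring the outputs of $m$ fixed one-query forward experiments, where respectively $m=O(dr/\varepsilon^2)$ by pure state tomography~\cite{Hay98}, $m=O(d^2/\varepsilon^2)$ by Fact~\ref{fact:hkot}(b), and $m=O(1/\varepsilon^2)$ by sampling. Run the experiments directly, or apply Theorem~\ref{thm:parallel} with $\delta=0.1$.
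\end{proof}

The case $r=1$ of (a) is the query bound of~\cite{Che25}, and (b) is that of~\cite{HLY26}. Part (c) is the upper bound for amplitude estimation conjectured in~\cite{Che25}. The next corollary covers quantities whose definition involves $U^\dag$, such as out-of-time-order correlators.

\begin{corollary}\label{cor:features}
Consider $M\geq2$ experiments, each making $T$ queries to $U$ or $U^\dag$ and ending in a two-outcome measurement. All $M$ acceptance probabilities can be estimated to error $\varepsilon$ with $O(dT\sqrt{M\log M\log d}/\varepsilon+d^2T\log d)$ forward queries. Each experiment may depend on the earlier estimates by a known rule.
\end{corollary}
\begin{proof}
Repeat each experiment $O(\log(M)/\varepsilon^2)$ times and apply Theorem~\ref{thm:adaptive}.
\end{proof}

\subsection{Related work}

\paragraph{Superreplication.}
D\"ur, Sekatski, and Skotiniotis~\cite{DSS15} for phase gates, and Chiribella, Yang, and Huang~\cite{CYH15} for general gates of fixed dimension, showed that $n$ queries can imitate nearly $n^2$ parallel queries on \emph{most} input states. The method is to compress the typical irreducible representations into fewer systems. It was recently adapted to complex conjugation~\cite{Conj26}. It applies to halves of maximally entangled states, but not to an input such as $\ket d^{\otimes m}$. Chiribella and Yang~\cite{CY16} prepared $m$ copies of $U\ket d$ from about $\sqrt m$ queries in fixed dimension by first estimating $U$, and related superreplication to the Heisenberg limit. With optimal unitary estimation, their approach gives the $O(d^2T\sqrt m)$ bound mentioned above, which is the best general bound that we know of in earlier work. Hamoudi~\cite{Ham22} showed that $\Theta(\sqrt{dm})$ queries are needed for $m\leq d$ copies of a state in a different model, where a reversible oracle lists the weights that define the state.

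\paragraph{Inverse-free algorithms.}
Besides~\cite{HKOT23,Che25,HLY26}, inverse-free algorithms with Heisenberg scaling include the tomography algorithms of~\cite{SZ26,SH26} and the classical shadows of~\cite{HLS26}. Forward-only transformations of unitaries near the identity are studied in~\cite{ZC26}. In the other direction, forward queries to a state-preparation unitary of large dimension can be simulated, on average, using copies of the state~\cite{IYM26}. Our non-adaptive simulation starts from Chen's observation~\cite{Che25} that his $\Gamma$-shaped tableaux describe components of a tensor product of copies of $\ket d$ and of its dual.

\paragraph{Las Vegas query complexity.}
The adaptive simulation uses the Las Vegas complexity of Belovs and Yolcu~\cite{BY23} (see also~\cite{BJY24}). It also uses linear combinations of operators~\cite{CW12} and an expansion of a circuit around the identity, as in~\cite{BCC14}. The resulting bound is analogous to the theorem of Lin and Lin~\cite{LL16} that a classical algorithm making $m$ bit queries, all but $G$ of whose answers can be guessed, has a quantum simulation with $O(\sqrt{mG})$ queries.

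\subsection{Overview of techniques}

\paragraph{Adaptive protocols.}
We first spend $O(d^2/\eta)$ queries to bring the oracle within distance $\eta$ of the identity. The output of any experiment is then $\phi+\xi$, where $\phi$ is known and $\|\xi\|\leq\eta T$. About $1/\eta$ forward queries magnify the deviation from the identity to constant size. We enter a branch that does this with amplitude only about $\eta T$, and let it interfere with a query-free branch holding $\phi$. The two outcomes carry $\phi+\xi$ and $\phi-\xi$, and we repeat until the first occurs. The average cost of an experiment is then about $(\eta T)^2/\eta=\eta T^2$, which can be far less than one query. Inverse queries only change signs in the expansion of $\xi$. Average costs add under adaptive composition, so the total is about $d^2/\eta+m\eta T^2$, whose minimum has order $dT\sqrt m$. The factor $\sqrt{\log d}$ comes from making the magnification accurate enough.

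\paragraph{Non-adaptive protocols.}
Next to each experiment we run its complex conjugate, which formally queries $U^*$. We also duplicate a random $\theta$ fraction of the experiments. Each round of the enlarged protocol applies $U^{\otimes(m+N)}\otimes U^{*\otimes m}$ with $N\approx\theta m$. An exponential moment inequality shows that, whatever the experiments are, the state is concentrated on representations whose highest weight has all entries at least $-L$, with $L\approx d/\theta$. After multiplication by the global phase $\det(U)^L$, these representations all occur in $U^{\otimes(N+dL)}$. The choice $\theta\approx d/\sqrt m$ balances the two terms.

\paragraph{The threshold.}
For copies of $U\ket d$, both directions reduce to a Markov chain whose transition probabilities are squared Clebsch--Gordan coefficients. The best fidelity of any $n$-query algorithm is bounded by the probability that the chain reaches a Young diagram with $n$ boxes in $m$ steps. We bound this probability using an exact martingale of the chain.

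\subsection{Discussion}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}
\hline
Protocol & Forward queries that suffice & Worst-case lower bound\\\hline
Adaptive, with inverses & $O(dT\sqrt{m\log d}+d^2T\log d)$ & $\Omega(dT\sqrt m)$\\\hline
Non-adaptive, forward, $T\leq2^d$ & $O(dT\sqrt m)$ & $\Omega(dT\sqrt m)$\\\hline
Copies of $U\ket d$, $d\to\infty$ & $(1+o(1))(2d\sqrt m-d^2)$ & $(1-o(1))(2d\sqrt m-d^2)$\\\hline
\end{tabular}
\caption{The cost of simulation with constant error, for $m\geq Cd^2$.}\label{tab:summary}
\end{table}

Table~\ref{tab:summary} collects the bounds. They explain the exponent $3/2$ of~\cite{Che25}, which arises as $d\sqrt{d/\varepsilon^2}$. They also explain its crossover at $\varepsilon=d^{-1/2}$, which is the point where tomography needs $d^2$ copies.

Our lower bounds concern reproducing the whole output of a protocol. A task that needs only part of that output may be cheaper, so we do not claim that the corollaries are optimal for each task. We do not know whether the factor $\sqrt{\log d}$ is necessary for adaptive protocols, or what the optimal cost of removing inverses is when $m\ll d^2$. We also make no claim about gate complexity.

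\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean and operator norms, and $A^*$ for the entrywise complex conjugate. The trace distance is $\frac12\|\rho-\rho'\|_1$. For two unit vectors it is at most their Euclidean distance.

\subsection{Unitary estimation}

Let $\dist(U,V)\coloneqq\min_{|z|=1}\|U-zV\|$. This is within a factor $2$ of the diamond distance between the two channels.

\begin{fact}[\cite{HKOT23}]\label{fact:hkot}
Consider the task of finding a unitary $\widehat U$ with $\dist(U,\widehat U)\leq\eta$, where $\eta\in(0,1)$.
\begin{enumerate}
\item[(a)] For any constant failure probability, $O(d^2/\eta)$ forward queries suffice.
\item[(b)] For success probability $0.9$, it suffices to measure the outputs of $O(d^2/\eta^2)$ fixed one-query forward experiments.
\item[(c)] For success probability $2/3$ and $\eta$ below an absolute constant, $\Omega(d^2/\eta)$ queries to $U$ and $U^\dag$ are necessary.
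\end{enumerate}
\end{fact}

\subsection{Representations of the unitary group}

We recall standard facts from~\cite{GW09}. The irreducible representations $(\rep_\lambda,\cQ^d_\lambda)$ of the unitary group $\bU_d$ are labeled by their highest weights, the integer vectors $\lambda$ with $\lambda_1\geq\cdots\geq\lambda_d$. Put $|\lambda|=\sum_i\lambda_i$. We write $\lambda\vdash_dn$ if $\lambda_d\geq0$ and $|\lambda|=n$, that is, if $\lambda$ is a Young diagram with $n$ boxes. By Schur--Weyl duality, $\rep_\lambda$ occurs in $U^{\otimes n}$ exactly when $\lambda\vdash_dn$. Every $\rep_\lambda$ occurring in $U^{\otimes a}\otimes U^{*\otimes b}$ has $|\lambda|=a-b$. Multiplying $\rep_\lambda(U)$ by $\det(U)^L$ adds $L$ to every entry of $\lambda$.

Let $\bU_{d-1}$ be the subgroup fixing $\ket d$. Under this subgroup, $\cQ^d_\lambda$ is the direct sum of one copy of $\cQ^{d-1}_\mu$ for each $\mu$ with $\lambda_1\geq\mu_1\geq\lambda_2\geq\cdots\geq\mu_{d-1}\geq\lambda_d$. We denote this condition by $\mu\precsim\lambda$, and say that the vectors in this copy have \emph{type} $(\lambda,\mu)$.

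\subsection{Clebsch--Gordan coefficients}

For $\mu\precsim\lambda$, let $x_i=\lambda_i+d-i$ and $y_j=\mu_j+d-1-j$, so that $x_j>y_j\geq x_{j+1}$. Let $\ket S$ be a Gelfand--Tsetlin basis vector of type $(\lambda,\mu)$. Then $\ket S\otimes\ket d$ is a superposition of Gelfand--Tsetlin vectors, one of each admissible type $(\lambda+e_i,\mu)$, with squared coefficients
\begin{equation}\label{eq:cg}
P_i=\frac{\prod_{j=1}^{d-1}(y_j-x_i)}{\prod_{j\neq i}(x_j-x_i)},\qquad 1\leq i\leq d;
\end{equation}
see~\cite[Sec.~18.2.10]{VK92} or~\cite[Sec.~2.3]{Che25}. We call the Markov chain that moves from $\lambda$ to $\lambda+e_i$ with probability $P_i$ the \emph{$\mu$-chain}. When the decomposition is iterated, different sequences of moves lead to orthogonal subspaces. This gives the following.

\begin{fact}\label{fact:chain}
If $\ket S$ is a Gelfand--Tsetlin vector of type $(\nu,\mu)$, then the squared norm of the $\lambda$-isotypic component of $\ket S\otimes\ket d^{\otimes m}$ is the probability that the $\mu$-chain goes from $\nu$ to $\lambda$ in $m$ steps.
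\end{fact}

\subsection{Las Vegas cost}

We use the following form of the one-directional adversary bound of~\cite{BY23}. Fix a set $\cV$ of unitaries on $\cH$.

\begin{definition}\label{def:cost}
A family of operators $F_V\colon\mathcal X\to\mathcal Y$, indexed by $V\in\cV$, \emph{has cost at most $c$} if there are finite-dimensional spaces $\mathcal G,\mathcal W$ and operators $G_V\colon\mathcal X\to\mathcal G$ and $B_V\colon\mathcal X\to\cH\otimes\mathcal W$ such that $\|B_V\|^2\leq c$ and
\begin{equation}\label{eq:cost}
I-F_V^\dag F_W-G_V^\dag G_W=B_V^\dag\bigl((I-V^\dag W)\otimes I\bigr)B_W\qquad\text{for all }V,W\in\cV.
\end{equation}
A family of vectors is the case $\mathcal X=\mathbb C$.
\end{definition}

Taking $W=V$ shows that $x\mapsto F_Vx\oplus G_Vx$ is an isometry. One may think of $F_V$ as the successful branch of a subroutine, $G_V$ as its failed branch, and $c$ as its average number of queries. We often omit the index $V$. The next two lemmas are versions of results in~\cite{BY23,BJY24}. We prove them in Section~\ref{sec:deferred}.

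\begin{lemma}\label{lem:rules}
Costs obey the following rules, in which all sums are finite.
\begin{enumerate}
\item[(a)] A contraction that does not depend on $V$ has cost $0$. Tensoring with an identity does not increase the cost.
\item[(b)] If $F$ and $F'$ have costs at most $c$ and $c'$, then $F'F$ has cost at most $c+c'\sup_V\|F_V\|^2\leq c+c'$.
\item[(c)] If $F_i$ has cost at most $c_i$, $\sum_i|\alpha_i|^2\leq1$ and $\sum_i|\alpha_i'|^2\leq1$, then $\sum_i\alpha_i\alpha'_iF_i$ has cost at most $\sum_i|\alpha_i|^2c_i$.
\item[(d)] If $F_i$ has cost at most $c_i$, then the block-diagonal operator $\bigoplus_iF_i$ has cost at most $\max_ic_i$.
\item[(e)] Suppose the vectors $f_V$ have cost at most $c$ and $\|f_V\|\geq1/4$. For every $\kappa>0$ there are vectors $g_V$ with $1-\kappa\leq\|g_V\|^2\leq1$ such that $(f_V/\|f_V\|)\otimes g_V$ has cost at most $16c$.
\end{enumerate}
\end{lemma}

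\begin{lemma}\label{lem:convert}
Suppose the vectors $f_V$ have cost at most $c$, with $G_V$ as in \eqref{eq:cost}. For every $n\geq1$, there is an algorithm that makes $n$ controlled forward queries to $V\in\cV$ and prepares $f_V\oplus G_V$ to trace distance $2\sqrt{c/n}$.
\end{lemma}

\section{Simulating adaptive protocols}

In this section, we prove Theorem~\ref{thm:adaptive}. Fix $\eta>0$ and an integer $R\geq1$ such that
\begin{equation}\label{eq:small}
\beta\coloneqq\eta R\leq\frac1{20T}.
\end{equation}
Costs refer to the set $\cV=\{V\in\bU_d:\|V-I\|\leq\eta\}$.

\subsection{Magnifying a small deviation}

For $V\in\cV$ and $0<a\leq1$, define
\[
X\coloneqq(I-V)(I+V)^{-1},\qquad Z_a\coloneqq X(X+aI)^{-1}.
\]
These operators are functions of $V$ and therefore commute. Note that $\|X\|\leq\eta/(2-\eta)\leq\eta$.

\begin{lemma}\label{lem:filter}
$Z_a$ has cost at most $1/(2a)$, and $\|Z_a\|\leq\eta/(2a)$.
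\end{lemma}
\begin{proof}
Let $D_V=(I-V)+a(I+V)=(1+a)I-(1-a)V$. Then $\|D_V^{-1}\|\leq1/(2a)$ and $Z_a=(I-V)D_V^{-1}$, which gives the norm bound. Expanding the product gives
\[
D_V^\dag D_W-(I-V)^\dag(I-W)-a^2(I+V)^\dag(I+W)=2a(I-V^\dag W).
\]
Hence \eqref{eq:cost} holds with $G_V=a(I+V)D_V^{-1}$ and $B_V=\sqrt{2a}\,D_V^{-1}$.
\end{proof}

\begin{lemma}\label{lem:magnify}
Let $\widetilde X\coloneqq X(I-Z_\eta^R)$. Then $\|\widetilde X\|\leq\eta$, $\|\widetilde X-X\|\leq\eta2^{-R}$, and $\widetilde X/(3\beta)$ has cost at most $1/\beta$.
\end{lemma}
\begin{proof}
Write $Z=Z_\eta$, so that $\|Z\|\leq1/2$. Since $X(I-Z)=\eta Z$, we have $\widetilde X=\eta\sum_{r=1}^RZ^r$. Both norm bounds follow. Using $X=(X+\beta I)Z_\beta$, we can write
\[
\frac{\widetilde X}{3\beta}=\frac{\widetilde X+\beta(I-Z^R)}{3\beta}\,Z_\beta=\frac13\Bigl(\frac1R\sum_{r=1}^RZ^r+I-Z^R\Bigr)Z_\beta .
\]
By Lemma~\ref{lem:rules}(b), every power of $Z$ has cost at most $\frac1{2\eta}\sum_{j\geq0}4^{-j}=\frac2{3\eta}$. The operator multiplying $Z_\beta$ is a combination of such powers, with coefficients whose absolute values sum to $1$. By Lemma~\ref{lem:rules}(c), it also has cost at most $\frac2{3\eta}$. The product therefore has cost at most
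\[
\frac1{2\beta}+\Bigl(\frac{\eta}{2\beta}\Bigr)^2\frac2{3\eta}\leq\frac1\beta.\qedhere
\]
\end{proof}

\subsection{The cost of one experiment}

\begin{lemma}\label{lem:one}
Let $\ket{\phi(V)}$ be a $T$-query experiment and let $\kappa>0$. There are unit vectors $\ket{\phi'(V)}$ and vectors $g_V$, for $V\in\cV$, such that
\[
|\langle\phi'(V)|\phi(V)\rangle|^2\geq1-(8\eta T2^{-R})^2,\qquad 1-\kappa\leq\|g_V\|^2\leq1,
\]
and $\ket{\phi'(V)}\otimes g_V$ has cost at most $648\,\beta T^2$.
\end{lemma}
\begin{proof}
For $s=\pm1$ we have $V^s=(I-sX)(I+sX)^{-1}=I+2\sum_{j\geq1}(-sX)^j$. Define
\[
\widetilde V_s\coloneqq I+2\sum_{j=1}^J(-s\widetilde X)^j.
\]
On the disk $|x|\leq\eta$, the function $(1-sx)/(1+sx)$ has derivative of modulus less than $3$, and its power series converges uniformly. We apply this in an eigenbasis of $V$. By Lemma~\ref{lem:magnify}, we can fix a finite $J$ such that $\|\widetilde V_s-V^s\|\leq4\eta2^{-R}$ for all $V\in\cV$. Let $\widetilde\phi$ be the vector obtained from $\phi=\ket{\phi(V)}$ by replacing each $V^{s_t}$ with $\widetilde V_{s_t}$. Then
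\begin{equation}\label{eq:close}
\|\widetilde\phi-\phi\|\leq(1+4\eta2^{-R})^T-1\leq8\eta T2^{-R}\leq\tfrac15.
\end{equation}

We now expand
\[
\widetilde\phi=\sum_{\mathbf j\in\{0,\ldots,J\}^T}c_{\mathbf j}\,\phi_{\mathbf j},
\]
where $\phi_{\mathbf j}$ has $(\widetilde X/(3\beta))^{j_t}$ in place of the $t$-th query. Put $|\mathbf j|=\sum_tj_t$. By Lemmas~\ref{lem:rules} and~\ref{lem:magnify}, $\phi_{\mathbf j}$ has cost at most $|\mathbf j|/\beta$. The coefficients are real, $c_{\mathbf0}=1$, and $|c_{\mathbf j}|=\prod_{t:j_t>0}2(3\beta)^{j_t}$. Hence
\[
\sum_{\mathbf j\neq\mathbf0}|c_{\mathbf j}|\leq\sum_{\mathbf j}|\mathbf j|\,|c_{\mathbf j}|
\leq\frac{\mathrm d}{\mathrm dz}\Bigl(\frac{1+3\beta z}{1-3\beta z}\Bigr)^T\Big|_{z=1}
=\frac{6\beta T}{1-9\beta^2}\Bigl(\frac{1+3\beta}{1-3\beta}\Bigr)^T\leq9\beta T\eqqcolon\Gamma .
\]
The last inequality uses \eqref{eq:small} and $\ln\frac{1+3\beta}{1-3\beta}\leq\frac{6\beta}{1-9\beta^2}$. Note that $\Gamma\leq1/2$.

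Set $\alpha_{\mathbf0}=\alpha'_{\mathbf0}=1/\sqrt2$, and for $\mathbf j\neq\mathbf0$ set
\[
\alpha_{\mathbf j}=\sqrt{\Gamma|c_{\mathbf j}|/2},\qquad\alpha'_{\mathbf j}=\operatorname{sgn}(c_{\mathbf j})\sqrt{|c_{\mathbf j}|/(2\Gamma)}.
\]
Both sequences have norm at most $1$, and $\alpha_{\mathbf j}\alpha'_{\mathbf j}=c_{\mathbf j}/2$. By Lemma~\ref{lem:rules}(c), $\widetilde\phi/2$ has cost at most
\[
\sum_{\mathbf j}\frac{\Gamma|c_{\mathbf j}|}2\cdot\frac{|\mathbf j|}\beta\leq\frac{\Gamma^2}{2\beta}=\frac{81}2\beta T^2 .
\]
By \eqref{eq:close} its norm is at least $1/4$, so Lemma~\ref{lem:rules}(e) gives the stated cost with $\phi'=\widetilde\phi/\|\widetilde\phi\|$. Finally, $1-|\langle\phi'|\phi\rangle|^2$ is the squared distance from $\phi$ to the line through $\widetilde\phi$, and so is at most $\|\widetilde\phi-\phi\|^2$.
\end{proof}

\subsection{The protocol}\label{sec:adaptive-protocol}

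Suppose we know a unitary $\widehat U$ with $\dist(U,\widehat U)\leq\eta/2$, and let $U'=\widehat U^\dag U$. Any two eigenvalues of $U'$ are within $\eta$ of each other. Thus $V=\omega^{-1}U'$ belongs to $\cV$ for every eigenvalue $\omega$ of $U'$.

We obtain controlled access to such a $V$ by the standard eigenvector trick~\cite{Kit95}. Keep a reference register in the state $I/d$, which is a uniform mixture of eigenvectors of $U'$. Using two controlled swaps and one query, apply $U'$ to the target if the control is $1$, and to the reference otherwise. When the reference is an eigenvector with eigenvalue $\omega$, this acts as controlled-$V$ up to a global phase and leaves the reference unchanged. The same $V$ is therefore used in all calls, and it suffices to analyze each fixed $V\in\cV$.

Since $U=\omega\widehat UV$, absorbing $\widehat U$ into the known operations turns each experiment on $U$ into an experiment on $V$, up to a global phase. Let $\ket{\phi_h(V)}$ be the experiment specified by the record $h$ in a given round. Let $\ket{\phi'_h(V)}$ and $g_{h,V}$ be given by Lemma~\ref{lem:one}, embedded in registers that do not depend on $h$. Purify the initial state and all channels of the protocol, and replace the experiment in each round by the operator
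\begin{equation}\label{eq:round}
\sum_h\ketbra hh\otimes I\otimes\ket{\phi'_h(V)}\otimes g_{h,V}.
\end{equation}
Let $f_V$ be the resulting final vector. By Lemma~\ref{lem:rules}(a), (b) and (d), it has cost at most $648\,m\beta T^2$. The simulation is given in Protocol~\ref{alg:adaptive}.

\begin{algorithm}[H]
\caption{Simulating an $(m,T)$-protocol}\label{alg:adaptive}
\begin{algorithmic}[1]
\Require Forward queries to $U$.
\State Compute an estimate $\widehat U$ with $\dist(U,\widehat U)\leq\eta/2$.
\State Prepare the reference register in the state $I/d$.
\State Run the algorithm of Lemma~\ref{lem:convert} to prepare $f_V\oplus G_V$.
\State Measure which summand the state is in. If it is not the first, return an arbitrary state.
\State Discard the purifying registers and those holding $g_{h,V}$. \textbf{Return} the record and the memory.
\end{algorithmic}
\end{algorithm}

\subsection{Bounding the error}

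The cost after the first step does not depend on the dimension.

\begin{lemma}\label{lem:local}
Let $\delta\in(0,1)$. Assume \eqref{eq:small}, $2^R\geq24\eta T\sqrt m/\delta$ and $\dist(U,\widehat U)\leq\eta/2$. Then Steps 2--5 of Protocol~\ref{alg:adaptive} achieve error $\delta$ with $O(1+mT^2\eta R/\delta^2)$ forward queries.
\end{lemma}
\begin{proof}
Let $\rho$ be the output of the given protocol, and let $\rho'$ be its output when every $\phi_h$ is replaced by $\phi'_h$. Put $\zeta=8\eta T2^{-R}$. We track the root fidelity $\|\sqrt\sigma\sqrt{\sigma'}\|_1$ between the two executions. Both states are block diagonal in the record, and the root fidelity is the sum of its values on the blocks. Adding the output of an experiment multiplies the value on block $h$ by $|\langle\phi'_h|\phi_h\rangle|\geq\sqrt{1-\zeta^2}$. Channels do not decrease the root fidelity. Its final value is therefore at least $(1-\zeta^2)^{m/2}$, and the trace distance between $\rho$ and $\rho'$ is at most
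\[
\sqrt{1-(1-\zeta^2)^m}\leq\zeta\sqrt m\leq\delta/3.
\]

Next, let $\widetilde\rho$ be the reduced operator of $f_V$ on the record and the memory. Because the record is classical, tracing out $g_{h,V}$ in \eqref{eq:round} only multiplies block $h$ by $\|g_{h,V}\|^2\in[1-\kappa,1]$. By induction on the rounds, $(1-\kappa)^m\rho'\preceq\widetilde\rho\preceq\rho'$. Applied to the exact state $f_V\oplus G_V$, Steps 4 and 5 thus give a state within $m\kappa$ of $\rho'$. We take $\kappa=\delta/(3m)$, which does not affect the cost.

Finally, with $c=648\,m\beta T^2$, Step 3 has error at most $\delta/3$ when it uses $\lceil36c/\delta^2\rceil$ queries.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
By Fact~\ref{fact:hkot}(a), the first statement is the case $K=\Theta(d^2)$ of the second. Choose
\[
R=\bigl\lceil\log_2(48\sqrt K/\delta)\bigr\rceil,\qquad\eta=\min\Bigl\{\frac1T\sqrt{\frac K{mR}},\ \frac1{20RT}\Bigr\}.
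\]
Step 1 fails with probability at most $\delta/2$ and uses $2K/\eta\leq2T\sqrt{KmR}+40KRT$ queries. Since $\eta T\sqrt m\leq\sqrt K$, Lemma~\ref{lem:local} applies with error $\delta/2$. The remaining steps use $O(1+T\sqrt{KmR}/\delta^2)$ queries. For constant $\delta$ we have $R=O(\log K)$, which proves the theorem.
\end{proof}

\section{Simulating non-adaptive protocols}

In this section, we prove Theorem~\ref{thm:parallel}. For $a\geq b\geq0$, consider the representation
\[
\pi(U)=U^{\otimes a}\otimes U^{*\otimes b},\qquad N\coloneqq a-b.
\]
For an integer $L\geq0$, let $\Pi_L$ project onto its isotypic components with $\lambda_d\geq-L$.

\subsection{Shifting by the determinant}

The following step is familiar from gate compression~\cite{CYH15}, unitary conjugation~\cite{MSM19} and the probe states of~\cite{Che25}.

\begin{lemma}\label{lem:shift}
There is a unitary circuit with $N+dL$ parallel forward queries that acts as $\det(U)^L\pi(U)$ on the range of $\Pi_L$, and on that range restores its ancillas to their initial state.
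\end{lemma}
\begin{proof}
Let $n=N+dL$. On the range of $\Pi_L$, every irreducible component of $\det^L\cdot\,\pi$ has a label $\lambda+(L,\ldots,L)\vdash_dn$, and so occurs in $U^{\otimes n}$. For a large enough auxiliary space $\mathcal K$, there is thus an isometry $\mathcal J$ from this range into $\cH^{\otimes n}\otimes\mathcal K$ such that $(U^{\otimes n}\otimes I)\mathcal J=\mathcal J\det(U)^L\pi(U)$ for all $U$. Extend $\mathcal J$ to a unitary using ancillas. Apply it, make the $n$ queries, and undo it.
\end{proof}

\subsection{The protocol}

The \emph{mirror} of a forward experiment is obtained by conjugating its initial state and its known gates, and replacing $U$ by $U^*$. At all times, its state is the complex conjugate of the state of the experiment.

If $m\leq d\Lambda$, then $m\leq\sqrt{md\Lambda}$ and we run the given protocol directly. Otherwise we use Protocol~\ref{alg:parallel} with
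\[
\theta\coloneqq\sqrt{d\Lambda/m}<1,\qquad L\coloneqq\lceil10\Lambda/\theta\rceil.
\]

\begin{algorithm}[H]
\caption{Simulating a non-adaptive forward $(m,T)$-protocol}\label{alg:parallel}
\begin{algorithmic}[1]
\Require Forward queries to $U$.
\State Include each $j\in\{1,\ldots,m\}$ in a set $S$ independently with probability $\theta$. If $|S|>dL$, return an arbitrary state.
\State Initialize the $m$ experiments, a second copy of each experiment in $S$, and the $m$ mirrors.
\For{$t=1,\ldots,T$}
\State Apply the circuit of Lemma~\ref{lem:shift}, with $a=m+|S|$ and $b=m$, to all the query registers.
\State Apply the $t$-th known gate of every experiment, second copy and mirror.
\EndFor
\State Discard the second copies and the mirrors. Apply the channels of the protocol and \textbf{return} the result.
\end{algorithmic}
\end{algorithm}

\subsection{Bounding the error}

\begin{lemma}\label{lem:tail}
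Let $\sigma_1,\ldots,\sigma_m$ be any density operators on $\cH$, let $S$ be as in Protocol~\ref{alg:parallel}, and let
\[
\rho_S=\bigotimes_{j=1}^m\sigma_j\otimes\bigotimes_{j\in S}\sigma_j\otimes\bigotimes_{j=1}^m\sigma_j^*.
\]
Then
\[
\E_S\bigl[\mathbf 1_{|S|\leq dL}\,\tr(\rho_S(I-\Pi_L))\bigr]\leq8^d(1+\theta)^{-L/2}.
\]
\end{lemma}
\begin{proof}
For a unit vector $v\in\cH$, let $H_v$ be the sum of $\ketbra vv$ over the first $a$ tensor factors, minus the sum of $(\ketbra vv)^*$ over the last $b$. It is the generator of $t\mapsto\pi(e^{\mathrm it\ketbra vv})$. Let $s=\ln(1+\theta)$ and $p_j=\bra v\sigma_j\ket v$. The operator $e^{-sH_v}$ is a tensor product, so
\begin{equation}\label{eq:mgf}
\E_S\tr\bigl(\rho_Se^{-sH_v}\bigr)=\prod_{j=1}^m\Bigl(1-\frac{\theta p_j}{1+\theta}\Bigr)\Bigl(1-\frac{\theta^2p_j}{1+\theta}\Bigr)(1+\theta p_j)\leq1.
\end{equation}
Here the three factors come from the experiment, its possible second copy and its mirror. The inequality follows from $1+x\leq e^x$, because the three exponents sum to zero.

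Now fix $S$ with $N=|S|\leq dL$, and let $\Omega=\E_v e^{-sH_v}$ for Haar-random $v$. This positive operator preserves every irreducible subspace and commutes with $\pi$. By Schur's lemma it acts as a scalar $c_\lambda$ on an irreducible subspace with label $\lambda$. In a highest weight vector of that subspace, $H_v$ has expectation $\sum_i|v_i|^2\lambda_i$, since off-diagonal matrix units change the weight. Jensen's inequality gives
\[
c_\lambda\geq\E_v\exp\Bigl(-s\sum_i|v_i|^2\lambda_i\Bigr).
\]
Suppose that $\lambda_d=-\ell$ with $\ell>L$. The average of the other $d-1$ entries of $\lambda$ is $(N+\ell)/(d-1)\leq3\ell$. The event $|v_d|^2\geq7/8$ has probability $8^{-(d-1)}$. Conditioned on it, the other coordinates of $v$ are exchangeable, so the mean of $\sum_i|v_i|^2\lambda_i$ is at most $-\frac78\ell+\frac38\ell=-\ell/2$. Applying Jensen's inequality on this event gives $c_\lambda\geq8^{-d}e^{sL/2}$. Therefore
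\[
\Omega\succeq8^{-d}(1+\theta)^{L/2}(I-\Pi_L).
\]
Averaging \eqref{eq:mgf} over $v$ and dropping the nonnegative terms with $|S|>dL$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:parallel}]
Each round uses $|S|+dL\leq2dL\leq22\sqrt{md\Lambda}$ queries. Since $\E|S|=\theta m\leq dL/10$, the Chernoff bound gives $\Pr[|S|>dL]\leq2^{-dL}\leq\delta/2$.

Fix $S$ with $|S|\leq dL$. Consider the ideal execution in which Step 4 applies $\det(U)^L\pi(U)$ on the whole space. It produces the outputs of all experiments exactly, up to a global phase. Before its $t$-th round, the query registers are in a state of the form $\rho_S$, with operators $\sigma_j$ that depend on $t$ and $U$ but not on $S$. Let $e_t(S)=\tr(\rho_S(I-\Pi_L))$.

By Lemma~\ref{lem:shift}, the real and ideal versions of the $t$-th round differ by at most $2\sqrt{e_t(S)}$ on the ideal state. The final vectors thus differ by at most $2\sum_t\sqrt{e_t(S)}$. Since $1+\theta\geq2^\theta$, Lemma~\ref{lem:tail} gives
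\[
\E_S\bigl[\mathbf 1_{|S|\leq dL}\,e_t(S)\bigr]\leq2^{3d-5\Lambda}\leq\Bigl(\frac\delta{4T}\Bigr)^2.
\]
By concavity of the square root, the total error is at most $\delta/2+2T\cdot\delta/(4T)=\delta$.
\end{proof}

\section{Optimality}

\subsection{A lower bound for every query depth}

Following the connection between replication and estimation in~\cite{CY16}, we show that a cheaper simulation would give a unitary estimation algorithm that is too good.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take the experiments of Fact~\ref{fact:hkot}(b), padded to number $m$, and replace the query in each by $T$ consecutive queries. On an oracle $V$, the output of this $(m,T)$-protocol determines the power $V^T$ to distance $\zeta=O(d/\sqrt m)$ with probability $0.9$. By choosing $C$ large, we may assume that $\zeta$ is below any given absolute constant. Suppose the protocol has an $n$-query simulation with error $1/10$.

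We estimate an unknown $U$ as follows. With $O(d^2T)$ queries and probability $0.9$, find $\widehat U$ with $\dist(U,\widehat U)\leq1/(10T)$. Run the simulation on $V=\widehat U^\dag U$ and obtain an estimate $\widehat W$ of $V^T$. Output $\widehat UV'$, where $V'$ is any unitary with $\dist(V',I)\leq1/(10T)$ and $\dist(V'^T,\widehat W)\leq\zeta$.

With probability at least $0.7$, the unitary $V$ itself meets both conditions. Then $\dist(V^T,V'^T)\leq2\zeta$, and Fact~\ref{fact:root} below gives $\dist(U,\widehat UV')\leq4\zeta/T$. By Fact~\ref{fact:hkot}(c),
\[
n+O(d^2T)\geq\Omega(d^2T/\zeta)=\Omega(dT\sqrt m).
\]
For $m\geq Cd^2$ with $C$ large enough, this implies $n=\Omega(dT\sqrt m)$.
\end{proof}

\subsection{The threshold for copies}

From now on, $k\coloneqq d-1$.

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(a)]
If $m\leq k^2$, we make $m=n_*$ queries. If $\gamma k<5$, the error bound exceeds $1$. So assume that $L_0\coloneqq\sqrt m-k>0$ and $r\coloneqq\lfloor\gamma k/5\rfloor\geq1$. Set
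\[
N=\lceil k\sqrt m-L_0\rceil,\qquad b=m-N,\qquad L=\lceil(1+2r/k)L_0\rceil+r.
\]
Then $N\geq0$ and $0\leq b\leq L_0(\sqrt m+1)$. Apply the circuit of Lemma~\ref{lem:shift}, with $a=m$, to $\ket d^{\otimes(m+b)}$, and discard the last $b$ registers. Since $n_*=k\sqrt m+kL_0$ and $d\leq2k$, the number of queries is
\[
N+dL\leq n_*+1+4rL_0+4rk\leq n_*+5r\sqrt m\leq(1+\gamma)n_*.
\]
The error is at most $2\|(I-\Pi_L)\ket d^{\otimes(m+b)}\|$.

Under $U^{*\otimes b}$, the vector $\ket d^{\otimes b}$ spans the one-dimensional space of type $((0,\ldots,0,-b),0)$ in the symmetric subspace. By Fact~\ref{fact:chain}, we must bound the probability that the $0$-chain started at $(0,\ldots,0,-b)$ has $\lambda_d<-L$ after $m$ steps. By \eqref{eq:cg}, this chain stays on weights $(p,0,\ldots,0,-q)$. It decreases $q$ with probability $q/(p+q+k)$, and otherwise increases $p$. The nonnegative quantity
\[
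\prod_{i=0}^{r-1}(p+k+i)(q-i)
\]
is a martingale. Indeed, it remains zero once $q<r$, and for $q\geq r$ one step multiplies it on average by
\[
\frac{p+k}{p+q+k}\cdot\frac{p+k+r}{p+k}+\frac q{p+q+k}\cdot\frac{q-r}q=1.
\]
After $m$ steps, $p=N+q$. Markov's inequality and $N+L+k\geq k(\sqrt m+1)$ give
\[
\Pr[q>L]\leq\Bigl(\frac{(k+r)\,b}{(N+L+k)(L-r)}\Bigr)^r\leq\Bigl(\frac{1+r/k}{1+2r/k}\Bigr)^r\leq e^{-r^2/(3k)}.
\]
Since $r\geq\gamma k/10$, the error is at most $2e^{-\gamma^2k/600}$.
\end{proof}

For the converse we must allow every starting point of the chain. Let $p_{\nu,\mu}$ be the probability that the $\mu$-chain started at $\nu$ is at some $\lambda\vdash_dn$ after $m$ steps.

\begin{lemma}\label{lem:reduce}
The output $\rho_U$ of any algorithm with at most $n$ forward queries satisfies
\[
\E_U\bigl[\bra{\psi_U}^{\otimes m}\rho_U\ket{\psi_U}^{\otimes m}\bigr]\leq\sup_{\mu\precsim\nu}p_{\nu,\mu}.
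\]
\end{lemma}
\begin{proof}
Let $\mathsf P$ be the orthogonal projection of $L^2(\bU_d)$ onto the span of the matrix entries of all $\rep_\lambda$ with $\lambda\vdash_dn$. It acts on vector-valued functions coordinatewise. Write $\Psi(U)=\ket{\psi_U}^{\otimes m}$, and consider the bounded quadratic form $g\mapsto\|\mathsf P(g\Psi)\|_{L^2}^2$ on $L^2(\bU_d)$.

This form is invariant under left translation by $\bU_d$ and right translation by $\bU_{d-1}$. By the Peter--Weyl theorem and the branching rule, $L^2(\bU_d)$ decomposes under these two groups into the pairwise inequivalent irreducible spaces $(\cQ_\nu^d)^*\otimes\cQ^{d-1}_\mu$ with $\mu\precsim\nu$. By Schur's lemma, the form is block diagonal and is a scalar on each of them.

To find this scalar, take a Gelfand--Tsetlin vector $\ket S$ of type $(\nu,\mu)$. The coordinates of $U\mapsto\rep_\nu(U)\ket S$ lie in the $(\nu,\mu)$ space, and their squared $L^2$ norms sum to $1$. Multiplying them by $\Psi$ gives the function
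\[
U\mapsto\bigl(\rep_\nu(U)\otimes U^{\otimes m}\bigr)\bigl(\ket S\otimes\ket d^{\otimes m}\bigr).
\]
Applying $\mathsf P$ to it keeps exactly the isotypic components with $\lambda\vdash_dn$. By Fact~\ref{fact:chain}, the scalar is $p_{\nu,\mu}$. Writing $\bar p=\sup p_{\nu,\mu}$, we conclude that $\|\mathsf P(\Psi\otimes g)\|_{L^2}^2\leq\bar p\,\|g\|_{L^2}^2$ for every vector-valued $g$.

Now purify the algorithm and pad it to exactly $n$ queries. Its final state $\Phi(U)$ is a unit vector whose entries are homogeneous polynomials of degree $n$ in the entries of $U$. Hence $\mathsf P\Phi=\Phi$. Let $g(U)=(\Psi(U)^\dag\otimes I)\Phi(U)$. The average fidelity is
\[
\|g\|_{L^2}^2=\langle\Psi\otimes g,\Phi\rangle_{L^2}=\langle\mathsf P(\Psi\otimes g),\Phi\rangle_{L^2}\leq\sqrt{\bar p}\,\|g\|_{L^2},
\]
and is therefore at most $\bar p$.
\end{proof}

The proof of the next lemma is deferred to Section~\ref{sec:martingale}.

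\begin{lemma}\label{lem:martingale}
If $n\leq(1-\gamma)n_*$, then $p_{\nu,\mu}\leq24\,md/(\gamma^3n_*^2)$ for all $\mu\precsim\nu$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(b)]
Since $n_*\geq\min\{m,k\sqrt m\}$, we have $md/n_*^2\leq\max\{d/m,4/d\}$. Combine Lemmas~\ref{lem:reduce} and~\ref{lem:martingale}.
\end{proof}

\section{Deferred lemmas and proofs}\label{sec:deferred}

\subsection{A fact about powers of unitaries}

A similar estimate is used in~\cite{HKOT23}.

\begin{fact}\label{fact:root}
Suppose $\dist(V,I)$ and $\dist(V',I)$ are at most $1/(10T)$, and the $T$-th powers satisfy $\dist(V^T,V'^T)\leq\xi\leq1/20$. Then $\dist(V,V')\leq2\xi/T$.
\end{fact}
\begin{proof}
Choose phases such that $\|V-I\|,\|V'-I\|\leq1/(10T)$, and a phase $z$ with $\|V^T-zV'^T\|\leq\xi$. Then $|z-1|\leq\xi+1/5\leq1/4$, so the principal root satisfies $|z^{1/T}-1|\leq0.3/T$. The unitary $W=z^{1/T}V'$ thus has $\|W-I\|\leq0.4/T$. In the identity
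\[
V^T-W^T=\sum_{j=0}^{T-1}V^j(V-W)W^{T-1-j},
\]
each summand is within $0.4\|V-W\|$ of $V-W$. Hence $\xi\geq0.6\,T\|V-W\|$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rules}}

\begin{proof}
(a) Take $G=\sqrt{I-F^\dag F}$ and $B=0$. For the second claim, tensor \eqref{eq:cost} with the identity.

(b) Multiply the identity \eqref{eq:cost} for $F'$ by $F_V^\dag$ on the left and $F_W$ on the right, and add it to the identity for $F$. The result is \eqref{eq:cost} for $F'F$, with the operators $x\mapsto Gx\oplus G'Fx$ and $x\mapsto Bx\oplus B'Fx$ in the roles of $G$ and $B$.

(c) Add the identities for the $F_i$ with weights $|\alpha_i|^2$, and give $G$ the extra component $(1-\sum_i|\alpha_i|^2)^{1/2}I$. This shows that $x\mapsto\bigoplus_i\alpha_iF_ix$ has cost at most $\sum_i|\alpha_i|^2c_i$. Then compose with the contraction $\bigoplus_iy_i\mapsto\sum_i\alpha'_iy_i$.

(d) Take $G$ and $B$ block diagonal.

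(e) Here $G_V$ is a vector with $\|G_V\|^2=1-\|f_V\|^2\leq15/16$. Let $u_V=\bigoplus_{j=0}^{J-1}G_V^{\otimes j}$. Multiplying \eqref{eq:cost} by $\langle u_V,u_W\rangle=\sum_{j<J}\langle G_V,G_W\rangle^j$ turns its left side into
\[
1-\langle f_V\otimes u_V,f_W\otimes u_W\rangle-\langle G_V^{\otimes J},G_W^{\otimes J}\rangle,
\]
and replaces $B_V$ by $B_V\otimes u_V$ on its right side. Since $\|u_V\|^2\leq16$, the vectors $f_V\otimes u_V$ have cost at most $16c$. Put $g_V=\|f_V\|u_V$. Then $\|g_V\|^2=1-\|G_V\|^{2J}$, which is at least $1-\kappa$ for large $J$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:convert}}

\begin{proof}
Let $\Phi_V=f_V\oplus G_V$, let $\mathcal O=\mathcal Y\oplus\mathcal G$, and fix a unit vector $e\in\mathcal O$. Equation \eqref{eq:cost} says that the two families $e\oplus(V\otimes I)B_V$ and $\Phi_V\oplus B_V$ have the same inner products. Hence a single unitary $A$ on $\mathcal O\oplus(\cH\otimes\mathcal W)$ maps the first to the second for all $V\in\cV$.

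Work in $\mathcal O^{\oplus n}\oplus(\cH\otimes\mathcal W)$. For $j=1,\ldots,n$, apply $V\otimes I$ to the last summand, which takes one controlled query, and then apply $A$ to the $j$-th and last summands. This circuit maps
\[
\tfrac1{\sqrt n}(e\oplus\cdots\oplus e\oplus B_V)\longmapsto\tfrac1{\sqrt n}(\Phi_V\oplus\cdots\oplus\Phi_V\oplus B_V).
\]
Deleting $B_V$ changes each side by at most $\sqrt{c/n}$. After the deletion, the input is a known unit vector, and the output is $\Phi_V$ tensored with a uniform superposition over $j$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:martingale}}\label{sec:martingale}

\begin{proof}
Note that $n_*\leq m$. If $\gamma n_*<2d$, the claimed bound exceeds $1$. So assume $\gamma n_*\geq2d$, and set
\[
w\coloneqq\Bigl\lfloor\frac{\gamma n_*}{2d}\Bigr\rfloor\geq\frac{\gamma n_*}{4d}.
\]
We may also assume $p_{\nu,\mu}>0$. Then $|\nu|=n-m$ and $\mu\precsim\lambda$ for some $\lambda\vdash_dn$. In particular, $\mu_k\geq0$ and $N\coloneqq n-|\mu|\in[0,n]$.

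\paragraph{The martingale.}
Adding $w$ to all coordinates does not change \eqref{eq:cg}. For the current state $\lambda$ of the chain, we therefore redefine $x_i=\lambda_i+d-i+w$ and $y_j=\mu_j+k-j+w$. Thus $x_j>y_j\geq w$ for $j\leq k$. Define
\[
u=-x_d,\qquad\varrho=\prod_{j=1}^k\frac{x_j}{y_j},\qquad Y=\sum_{j=1}^k(x_j-y_j),\qquad M=u(\varrho-1)+Y.
\]
A subscript on these four quantities denotes time. Since $\nu_d\leq|\nu|-|\mu|=N-m$, we have $u_0\geq m-N-w>0$. Let $\tau$ be the first time at which $u=0$. Up to that time, $M\geq0$.

If the chain is at some $\lambda\vdash_dn$ at time $m$, then $u_m\leq-w<0$, so $\tau\leq m$. As $Y$ never decreases, in that case
\begin{equation}\label{eq:success}
M_\tau=Y_\tau\leq Y_m=\sum_{j=1}^k(\lambda_j-\mu_j)+k\leq N+k.
\end{equation}

Consider a step before time $\tau$, and let $D=\prod_{i=1}^dx_i/\prod_{j=1}^ky_j=-u\varrho$. Then $M=(Y-u)-D$. Every step increases $Y-u$ by exactly $1$, and the move to $\lambda+e_i$ changes $D$ by $D/x_i$. By \eqref{eq:cg}, we have the partial fraction expansion
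\[
\frac{\prod_{j=1}^k(y_j-z)}{\prod_{i=1}^d(x_i-z)}=\sum_{i=1}^d\frac{P_i}{x_i-z}.
\]
Its value and its derivative at $z=0$ give
\[
\sum_iP_i\frac D{x_i}=1,\qquad
\sum_iP_i\Bigl(\frac D{x_i}\Bigr)^2=D\Bigl(\sum_{i=1}^d\frac1{x_i}-\sum_{j=1}^k\frac1{y_j}\Bigr)=\varrho+u\varrho\sum_{j=1}^k\Bigl(\frac1{y_j}-\frac1{x_j}\Bigr).
\]
So $M$ stopped at $\tau$ is a martingale, and the conditional variance of a step is
\begin{equation}\label{eq:variance}
\varrho-1+u\varrho\sum_{j=1}^k\Bigl(\frac1{y_j}-\frac1{x_j}\Bigr).
\end{equation}

\paragraph{The variance.}
A second partial fraction expansion reads
\[
\prod_{j=1}^k\frac{x_j+z}{y_j+z}=1+\sum_{j=1}^k\frac{c_j}{y_j+z},\qquad c_j=(x_j-y_j)\prod_{\substack{i\leq k\\i\neq j}}\frac{x_i-y_j}{y_i-y_j}.
\]
Interlacing gives $c_j\geq0$, and comparing the terms of order $1/z$ at infinity gives $\sum_jc_j=Y$. Taking the value and the derivative at $z=0$, and using $y_j\geq w$, we obtain
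\[
\varrho-1=\sum_j\frac{c_j}{y_j}\leq\frac Yw,\qquad\varrho\sum_j\Bigl(\frac1{y_j}-\frac1{x_j}\Bigr)=\sum_j\frac{c_j}{y_j^2}\leq\frac{\varrho-1}w.
\]
Hence \eqref{eq:variance} is at most $M/w$. The stopped martingale is nonnegative with mean $M_0$, so summing over the steps gives
\begin{equation}\label{eq:totalvariance}
\operatorname{Var}\bigl(M_{\min\{\tau,m\}}\bigr)\leq\frac{mM_0}w.
\end{equation}

\paragraph{The initial value.}
Let $a=|\mu|/k+w$ and $\bar y_j=a+k-j$, so that $y_j-\bar y_j=\mu_j-|\mu|/k$. The function $h(y)=\ln(1+1/y)$ is convex, and $x_j\geq y_j+1$. Therefore
\[
\ln\varrho_0\geq\sum_jh(y_j)\geq\sum_jh(\bar y_j)+\sum_jh'(\bar y_j)\Bigl(\mu_j-\frac{|\mu|}k\Bigr)\geq\ln\frac{a+k}a.
\]
In the last step the first sum telescopes. The second is nonnegative by Chebyshev's sum inequality, since $h'(\bar y_j)$ and $\mu_j$ are both nonincreasing in $j$. Thus $\varrho_0-1\geq k/a$. Together with $Y_0\geq k$, $u_0\geq m-N-w$ and $N=n-k(a-w)$, this yields
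\[
\Delta\coloneqq M_0-(N+k)\geq(m-N-w)\frac ka-N=\frac{a+k}a\Bigl(\frac{mk}{a+k}+ka-n-kw-\frac{kw}{a+k}\Bigr).
\]
The definition \eqref{eq:nstar} is equivalent to
\[
n_*=\min_{a'\geq0}\Bigl(\frac{mk}{a'+k}+ka'\Bigr).
\]
So the last bracket is at least $n_*-n-dw\geq\gamma n_*/2$, and hence $\Delta\geq\gamma n_*/2$. Moreover, $N+k\leq n+d\leq n_*$, so $M_0\leq\Delta+n_*\leq3\Delta/\gamma$.

By \eqref{eq:success}, \eqref{eq:totalvariance} and Chebyshev's inequality,
\[
p_{\nu,\mu}\leq\frac{mM_0}{w\Delta^2}\leq\frac{3m}{\gamma w\Delta}\leq\frac{24\,md}{\gamma^3n_*^2}.\qedhere
\]
\end{proof}

\begin{thebibliography}{BHMT02}

\bibitem[BCC+14]{BCC14}
D.~W. Berry, A.~M. Childs, R.~Cleve, R.~Kothari, and R.~D. Somma.
Exponential improvement in precision for simulating sparse Hamiltonians.
In \emph{STOC}, 2014.

\bibitem[BHMT02]{BHMT02}
G.~Brassard, P.~H{\o}yer, M.~Mosca, and A.~Tapp.
Quantum amplitude amplification and estimation.
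\emph{Contemporary Mathematics}, 305:53--74, 2002.

\bibitem[BJY24]{BJY24}
A.~Belovs, S.~Jeffery, and D.~Yolcu.
Taming quantum time complexity.
\emph{Quantum}, 8:1444, 2024.

\bibitem[BY23]{BY23}
A.~Belovs and D.~Yolcu.
One-way ticket to Las Vegas and the quantum adversary.
arXiv:2301.02003, 2023.

\bibitem[Che25]{Che25}
K.~Chen.
Inverse-free quantum state estimation with Heisenberg scaling.
arXiv:2510.25750, 2025.

\bibitem[Che26]{ZC26}
Z.~Chen.
The power of forward-only access to unknown quantum dynamics.
arXiv:2612.33389, 2026.

\bibitem[CML+24]{CML24}
Y.-A. Chen, Y.~Mo, Y.~Liu, L.~Zhang, and X.~Wang.
Quantum algorithm for reversing unknown unitary evolutions.
arXiv:2403.04704, 2024.

\bibitem[CW12]{CW12}
A.~M. Childs and N.~Wiebe.
Hamiltonian simulation using linear combinations of unitary operations.
\emph{Quantum Information and Computation}, 12:901--924, 2012.

\bibitem[CY16]{CY16}
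G.~Chiribella and Y.~Yang.
Quantum superreplication of states and gates.
\emph{Frontiers of Physics}, 11:110304, 2016. arXiv:1512.05839.

\bibitem[CYH15]{CYH15}
G.~Chiribella, Y.~Yang, and C.~Huang.
Universal superreplication of unitary gates.
\emph{Physical Review Letters}, 114:120504, 2015.

\bibitem[CYZ25]{CYZ25}
K.~Chen, N.~Yu, and Z.~Zhang.
Tight bound for quantum unitary time-reversal.
arXiv:2507.05736, 2025.

\bibitem[DSS15]{DSS15}
W.~D\"ur, P.~Sekatski, and M.~Skotiniotis.
Deterministic superreplication of one-parameter unitary transformations.
\emph{Physical Review Letters}, 114:120503, 2015.

\bibitem[GW09]{GW09}
R.~Goodman and N.~R. Wallach.
\emph{Symmetry, Representations, and Invariants}.
Springer, 2009.

\bibitem[Ham22]{Ham22}
Y.~Hamoudi.
Preparing many copies of a quantum state in the black-box model.
arXiv:2207.11014, 2022.

\bibitem[Hay98]{Hay98}
M.~Hayashi.
Asymptotic estimation theory for a finite-dimensional pure state model.
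\emph{Journal of Physics A}, 31:4633, 1998.

\bibitem[HKOT23]{HKOT23}
J.~Haah, R.~Kothari, R.~O'Donnell, and E.~Tang.
Query-optimal estimation of unitary channels in diamond distance.
In \emph{FOCS}, pages 363--390, 2023.

\bibitem[HLS+26]{HLS26}
E.~He, Z.~Li, N.~Scully, S.~Zhou, and Y.~Yang.
Optimal classical shadow estimation of unitary channels at Heisenberg limit.
arXiv:2606.13638, 2026.

\bibitem[HLY26]{HLY26}
E.~He, Z.~Li, and Y.~Yang.
Query-optimal unitary channel tomography in diamond distance with parallel access.
arXiv:2609.38145, 2026.

\bibitem[IYM26]{IYM26}
N.~Isogai, S.~Yoshida, and M.~Murao.
Advantage of sample complexity in quantum PAC learning requires inverse access to state-preparation unitaries.
arXiv:2609.38403, 2026.

\bibitem[Kit95]{Kit95}
A.~Yu. Kitaev.
Quantum measurements and the Abelian stabilizer problem.
arXiv:quant-ph/9511026, 1995.

\bibitem[LL16]{LL16}
C.~Y.-Y. Lin and H.-H. Lin.
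Upper bounds on quantum query complexity inspired by the Elitzur--Vaidman bomb tester.
\emph{Theory of Computing}, 12(18):1--35, 2016.

\bibitem[MSM19]{MSM19}
J.~Miyazaki, A.~Soeda, and M.~Murao.
Complex conjugation supermap of unitary quantum maps and its universal implementation protocol.
\emph{Physical Review Research}, 1:013007, 2019.

\bibitem[Opt26]{Conj26}
Optimal quantum circuits for multi-copy unitary complex conjugation.
arXiv:2612.18264, 2026.

\bibitem[SH26]{SH26}
A.~Schmidhuber and A.~W. Harrow.
Quantum Fourier transforms over unitary groups.
arXiv:2612.37677, 2026.

\bibitem[SZ26]{SZ26}
N.~Scully and S.~Zhou.
Near-optimal parallel unitary process tomography in diamond distance.
arXiv:2609.36127, 2026.

\bibitem[TW25]{TW25}
E.~Tang and J.~Wright.
Amplitude amplification and estimation require inverses.
arXiv:2507.23787, 2025.

\bibitem[VK92]{VK92}
N.~Ja. Vilenkin and A.~U. Klimyk.
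\emph{Representation of Lie Groups and Special Functions}, volume~3.
Springer, 1992.

\end{thebibliography}

\end{document}
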